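\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Hd}{\mathcal{H}}
\newcommand{\Pk}{\mathsf{N}}
\newcommand{\br}{\boldsymbol{r}}

\title{\bf Sublinear Error Accumulation in Approximate Information States
for Worst-case Control of Nonexpansive Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study worst-case control of finite, partially observed systems with a
Lipschitz terminal cost and bounded state sets of dimension $n$. The loss bound
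of Dave, Venkatesh and Malikopoulos for approximate information states adds one
error per stage. For a conditional range that evolves nonexpansively and is
quantized to $B$ bits, these errors total $TB^{-1/n}$ in order over $T$ stages.
In that setting we construct an approximate information state for which the
same dynamic program loses $T^{1-1/n}B^{-1/n}$ in arbitrary metric spaces with
$n\ge2$, and $T^{(n-1)/(2n)}B^{-1/n}$ in Euclidean spaces, up to a logarithmic
factor. For nonexpansive state dynamics and an arbitrary sensor, a recursive
version competes with the optimal cost under a slightly blurred sensor. Its
worst-case memory is optimal up to a factor $\log T$ in every integer dimension
covered. For fixed accuracy and alphabets it can be computed in time
subexponential in $T$, and for $n\ge2$ the power of $T$ in the exponent is
optimal under the exponential time hypothesis.
\end{abstract}

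\section{Introduction}

An agent that controls a safety-critical system from noisy measurements may
know which disturbances are possible without knowing how likely they are. It
then seeks to minimize the largest cost that can occur. This problem is solved
by a dynamic program (DP) over the \emph{conditional range}, the set of states
that the data have not ruled out \cite{BR}. There are exponentially many such
sets, so the range usually has to be compressed.

Dave, Venkatesh and Malikopoulos \cite{DVM} analyzed such compressions through
\emph{approximate information states}, in analogy with the stochastic theory of
\cite{SSSM}. Their main results \cite[Theorems 2 and 3]{DVM} bound the error of
the approximate value function by $\alpha_t$ and the loss of the resulting
strategy by $2\alpha_t$, where
\begin{equation}\label{old}
\alpha_t=\epsilon_T+\sum_{s=t}^{T-1}L_{\hat V_{s+1}}\delta_s .
\end{equation}
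Here $\epsilon_T$ is the error in the terminal cost, $\delta_s$ is a one-step
prediction error, and $L_{\hat V_{s+1}}$ is a Lipschitz constant of the
approximate value function. They apply this to a range whose points are
quantized with radius $\gamma$ \cite[Theorem 5]{DVM}. In dimension $n$ this
takes $B\asymp\gamma^{-n}$ bits, and with all Lipschitz constants equal to one
the bound has order $TB^{-1/n}$. Extensions to instantaneous costs and
continuous spaces \cite{DVM2}, additive costs \cite{DVM3} and discounted costs
\cite{DFVM} also charge one error per stage. Memory limits for stochastic
problems are studied in \cite{KES}.

Better compressions are known for special dynamics. Subset sums on the line can
be thinned repeatedly without accumulating error \cite{KMPS,BN}. For Euler
discretizations of convex-valued Lipschitz differential inclusions, Rieger
\cite{Rieger} tracks only the boundary of the reachable set. We treat arbitrary
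nonlinear dynamics with partial observations, in metric spaces that need not
have any notion of boundary.

Our contributions are as follows. Let $q=n-1$ for metric spaces of dimension
$n\ge2$, and let $q=(n-1)/2$ for Euclidean spaces (Assumption \ref{ass}).
\begin{enumerate}
\item For the DP of \cite{DVM} and a nonexpansively evolving range, we reduce
the factor $T$ in the loss to $T^{q/n}(\log 2T)^{1/n}$ at the same number of
bits. In two dimensions the power is $T^{1/2}$ for any metric and $T^{1/4}$ for
the Euclidean one. Theorem \ref{main} gives the result for arbitrary Lipschitz
constants.
\item We give a recursive version that needs no regularity of the sensor and is
compared with the optimal cost under a slightly blurred sensor (Theorem
\ref{rec}). For nonexpansive dynamics, fixed alphabets and fixed accuracy, it
uses $O(T^{q/(q+1)}\log T)$ bits.
\item For integer $n$, we match the memory of the recursive version up to a
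factor $\log T$, jointly in the horizon, the alphabet size and the (small)
accuracy. We also give a conditional lower bound on the running time of any
algorithm (Theorem \ref{low}).
\end{enumerate}
The main idea is to record the error made so far as a chain of short steps, and
to use the slack in that chain to absorb most of the next compression error.

Section \ref{sec:model} states the problem and Section \ref{sec:dp} recalls the
DPs. Section \ref{sec:ais} contains the constructions and bounds. Section
\ref{sec:ex} shows that the loss of quantization can really be linear in $T$,
and Section \ref{sec:con} concludes. The lower bounds are proved in the
appendices.

\section{Model}\label{sec:model}

\subsection{Notation and Preliminaries}

As in \cite{DVM}, $[[X|y]]$ is the set of values of an uncertain variable $X$
that are consistent with $Y=y$. We write $d$ for a metric and $\Hd$ for the
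induced Hausdorff metric on nonempty finite sets. Applying this construction
twice gives a metric on families of sets, also written $\Hd$.

A set is \emph{$s$-separated} if its points are more than $s$ apart. The
largest size of an $s$-separated subset of $A$ is $\Pk(A,s)$. An \emph{$s$-net}
of $A$ is an inclusion-maximal $s$-separated subset. It has at most $\Pk(A,s)$
points, and every point of $A$ is within $s$ of it. Logarithms have base two,
and constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $n$ and on
parameters said to be fixed.

\subsection{Problem Formulation}

Let $T\ge1$. The state $X_t\in\X_t$, action $U_t\in\mathcal U_t$ and
observation $Y_t\in\mathcal Y_t$ satisfy
\[
X_{t+1}=f_t(X_t,U_t,W_t),\qquad Y_t=h_t(X_t,N_t).
\]
All sets are finite and nonempty. The variables $X_0$, $N_0$ and the pairs
$(W_t,N_{t+1})\in\mathcal D_t$ range independently. The model of \cite{DVM} is
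the case where each $\mathcal D_t$ is a product set. Our slightly larger class
lets the sensor report part of the disturbance.

The memory is $M_t=(Y_{0:t},U_{0:t-1})$, and $\mathcal M_t$ is the set of its
values that are feasible under some sequence of actions. A strategy
$\boldsymbol g$ selects $U_t=g_t(M_t)$. Its cost $\mathcal J(\boldsymbol g)$ is
the largest possible value of $c_T(X_T,U_T)$, and its \emph{loss} is
$\mathcal J(\boldsymbol g)-\min_{\boldsymbol g'}\mathcal J(\boldsymbol g')$.

\begin{problem}
Given $\epsilon>0$, find a function of the memory with few values whose DP
yields a strategy with loss at most $\epsilon$.
\end{problem}

\begin{assumption}\label{ass}
For some $D>0$ and $n$, one of the following holds.
\begin{enumerate}
\item[(M)] We have $n\ge2$, and each $\X_t$ is a metric space with
$\Pk(\X_t,s)\le(1+2D/s)^n$ for all $s>0$. In this case $q:=n-1$.
\item[(E)] Each $\X_t$ lies in a ball of radius $D$ in Euclidean $\mathbb R^n$,
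$n\ge1$. In this case $q:=(n-1)/2$.
\end{enumerate}
\end{assumption}

Condition (M) only limits the size of the quantizers used in \cite{DVM}. By a
volume comparison, its packing bound holds in a ball of radius $D$ of every
$n$-dimensional normed space, and so also in case (E). We let $L_{f_t}$ and
$L>0$ be Lipschitz constants of $f_t$ and $c_T$ in the state, uniform in the
other arguments.

\section{Dynamic Programs and Information States}\label{sec:dp}

The exact DP is $V_t(m)=\min_uQ_t(m,u)$, where
\[
Q_T(m,u)=\max_{x\in[[X_T|m]]}c_T(x,u),\qquad
Q_t(m,u)=\max_{m'\in[[M_{t+1}|m,u]]}V_{t+1}(m').
\]
The optimal cost is $\max_{m\in\mathcal M_0}V_0(m)$. The conditional range
$P_t(m)=[[X_t|m]]$ obeys $P_{t+1}(m,u,y)=F_t(P_t(m),u,y)$ \cite{BR}, where
\begin{equation}\label{filter}
F_t(P,u,y)=\{x'=f_t(x,u,w): x\in P,\ (w,\nu)\in\mathcal D_t,\
y=h_{t+1}(x',\nu)\}.
\end{equation}
The memory $(m,u,y)$ is feasible exactly when its range is nonempty. Let
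$\mathcal S_t(P,u)$ be the family of nonempty sets $F_t(P,u,y)$,
$y\in\mathcal Y_{t+1}$. We fix $\lambda_t>0$ such that
\begin{equation}\label{lam}
\Hd\big(\mathcal S_t(P,u),\mathcal S_t(P',u)\big)\le\lambda_t\Hd(P,P')
\end{equation}
for all $u$ and all nonempty $P,P'\subseteq\X_t$. Such a constant exists by
finiteness. It plays the role of $L_{\bar f_t}L_{h_{t+1}}L_{f_t}$ in
\cite[Appendix B]{DVM}. The range evolves \emph{nonexpansively} if we can take
$\lambda_t=1$.

We use the term approximate information state for any variable
$\hat\Pi_t=\hat\sigma_t(M_t)$ that replaces the memory in the DP. It takes
values in $\hat{\mathcal P}_t=\hat\sigma_t(\mathcal M_t)$ and has
$\log|\hat{\mathcal P}_t|$ \emph{bits}. It is \emph{recursive} if
$\hat\Pi_{t+1}$ is a function of $t$, $\hat\Pi_t$, $U_t$ and $Y_{t+1}$. The
approximate DP of \cite{DVM} is $\hat V_t(\hat\pi)=\min_u\hat Q_t(\hat\pi,u)$,
where
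\begin{equation}\label{adp}
\hat Q_T(\hat\pi,u)=\max_{x\in[[X_T|\hat\pi]]}c_T(x,u),\qquad
\hat Q_t(\hat\pi,u)=\max_{\hat\pi'\in[[\hat\Pi_{t+1}|\hat\pi,u]]}
\hat V_{t+1}(\hat\pi').
\end{equation}
A range conditioned on $\hat\pi$ is the union of the ranges conditioned on the
memories in $\hat\sigma_t^{-1}(\hat\pi)$. The strategy $\hat{\boldsymbol g}$
plays a minimizer of $\hat Q_t(\hat\sigma_t(m),\cdot)$. Its worst-case cost
from $m$ is $\Lambda_t(m)$. The worst-case cost of playing $u$ first and then
following it is $\Theta_t(m,u)$.

The next lemma is the soundness principle of symbolic control \cite{RR} in this
setting.

\begin{lemma}\label{sound}
For every approximate information state and all $t$, $m\in\mathcal M_t$ and $u$,
\[
Q_t(m,u)\le\Theta_t(m,u)\le\hat Q_t(\hat\sigma_t(m),u),\qquad
V_t(m)\le\Lambda_t(m)\le\hat V_t(\hat\sigma_t(m)).
\]
\end{lemma}

\begin{proof}
The left inequalities express optimality. For the right ones, note that
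$[[X_T|m]]\subseteq[[X_T|\hat\sigma_T(m)]]$, so $\Theta_T\le\hat Q_T$. At any
time, $\Theta_t\le\hat Q_t$ gives $\Lambda_t\le\hat V_t$ on inserting the
action of $\hat{\boldsymbol g}$. Finally, $\Lambda_{t+1}\le\hat V_{t+1}$ gives
$\Theta_t\le\hat Q_t$, because $\hat\sigma_{t+1}$ maps $[[M_{t+1}|m,u]]$ into
$[[\hat\Pi_{t+1}|\hat\sigma_t(m),u]]$.
\end{proof}

\begin{remark}
Together with $|V_t-\hat V_t\circ\hat\sigma_t|\le\alpha_t$ from
\cite[Theorem 2]{DVM}, this already lowers the loss bound $2\alpha_t$ to
$\alpha_t$. Improving the dependence on $T$ requires a different compression,
as Section \ref{sec:ex} shows.
\end{remark}

\section{Approximate Information State}\label{sec:ais}

In this section, we first show how to prune a set while adding very little to
an error that is already present. We then bound the loss of the approximate
information states obtained by repeated pruning.

\begin{definition}
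Let $\X$ be a finite metric space. A \emph{tolerance} is a list
$\br=(r_1,\dots,r_\ell)$ of nonnegative numbers, with total $|\br|=\sum_jr_j$.
An \emph{$\br$-chain} is a sequence $x_0,\dots,x_\ell$ in $\X$ with
$d(x_{j-1},x_j)\le r_j$. For $C\subseteq\X$, the set $C\oplus\br$ consists of
the endpoints of the $\br$-chains that start in $C$.
\end{definition}

For a number $s$, the set $C\oplus s$ is the closed $s$-neighborhood of $C$ in
$\X$. In general, $C\oplus\br$ is obtained by taking such neighborhoods one
after another. A nonexpansive map sends $\br$-chains to $\br$-chains.

\subsection{Pruning}

Our first pruning lemma holds in every finite metric space. It finds a thin
layer by averaging, as in the shifting technique \cite{Baker}, and does so at
all scales at once. Recall that \emph{preorder} lists the root of a binary
tree, then its left subtree, then its right subtree.

\begin{lemma}\label{tree}
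Let $p\ge0$ and $s_0\ge\dots\ge s_{p+1}>0$. Let the entries of $\br=(r_v)$ be
indexed in preorder by the nodes of the complete binary tree of depth $p$, with
$r_v\ge s_k$ when $v$ has depth $k$. For every $C\subseteq\X$ there are a leaf
and a set $S\subseteq C$ such that
\[
C\oplus\br\subseteq S\oplus\tilde{\br},\qquad
|S|\le4\sum_{k=0}^{p+1}2^{-k}\,\Pk(\X,s_k),
\]
where $\tilde{\br}$ is $\br$ with $s_{p+1}$ added to the entry of that leaf.
\end{lemma}

\begin{proof}
For a node $v$, let $A_v^-$ be $C$ enlarged by the entries that precede $v$.
Let $A_v^+$ be $A_v^-$ enlarged further by the entries of the subtree rooted at
$v$. For a branch $v_0,\dots,v_p$ from the root to a leaf, put
\[
E_0=C,\qquad E_k=A^-_{v_k}\setminus A^-_{v_{k-1}}\quad(1\le k\le p),\qquad
E_{p+1}=A^+_{v_p}\setminus A^-_{v_p}.
\]
These sets partition $A^+_{v_p}$. Let $Z_k$ be an $s_k$-net of $E_k$. For each
$z\in Z_k$ with $k\le p$, select a point of $C$ from which $z$ is reached using
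the entries that precede $v_k$. For $z\in Z_{p+1}$, do the same using the
entries up to and including $v_p$. Let $S$ be the set of selected points, so
that $|S|\le\sum_k|Z_k|$, and let $\tilde{\br}$ correspond to the leaf $v_p$.

Define $\tilde A_v^\pm$ from $S$ and $\tilde{\br}$ in the same way. The two
tolerances agree before $v_p$. For $k\le p$ we therefore have
$Z_k\subseteq\tilde A^-_{v_k}$, and $r_{v_k}\ge s_k$ gives
$E_k\subseteq\tilde A^-_{v_k}\oplus r_{v_k}\subseteq\tilde A^+_{v_p}$.
Likewise $Z_{p+1}\subseteq\tilde A^-_{v_p}\oplus r_{v_p}$, so
$E_{p+1}\subseteq\tilde A^-_{v_p}\oplus(r_{v_p}+s_{p+1})=\tilde A^+_{v_p}$.
Thus $A^+_{v_p}\subseteq\tilde A^+_{v_p}$. The tolerances also agree after
$v_p$, so $C\oplus\br\subseteq S\oplus\tilde{\br}$ for every branch.

It remains to find a branch with small nets. Fix $1\le k\le p+1$, and call
$A^+_v\setminus A^-_v$ the \emph{shell} of $v$. Then $E_k$ lies in the shell of
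$v_{k-1}$. If $v,v',v''$ are distinct nodes of depth $k-1$ that occur in this
order, then
\[
A^+_v\oplus s_k\subseteq A^-_{v'}\oplus r_{v'}\subseteq A^-_{v''}.
\]
Hence the shells of $v$ and $v''$ are more than $s_k$ apart. Treating the
odd-numbered and even-numbered nodes of depth $k-1$ separately, we obtain
\[
\sum_{v\text{ of depth }k-1}\Pk(A^+_v\setminus A^-_v,s_k)\le2\Pk(\X,s_k).
\]
There are $2^{k-1}$ such nodes, so the average of $|Z_k|$ over all branches is
at most $4\cdot2^{-k}\Pk(\X,s_k)$. Also $|Z_0|\le\Pk(\X,s_0)$. Some branch has
$\sum_k|Z_k|$ no larger than its average, which proves the bound.
\end{proof}

In Euclidean space, a tolerance with one entry gives a better exponent. It is
the exponent familiar from the approximation of convex bodies \cite{Dudley},
although the sets here are arbitrary.

\begin{lemma}\label{euc}
Let $\X$ be a finite subset of a Euclidean ball of radius $D$ in $\mathbb R^n$,
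and let $0<\eta\le r$. Every $C\subseteq\X$ has a subset $S$ with
\[
C\oplus r\subseteq S\oplus(r+\eta),\qquad
|S|\le4^n(1+D/r)^n(r/\eta)^{(n-1)/2}.
\]
\end{lemma}

\begin{proof}
Start with $S=\emptyset$ and scan the points $z\in C\oplus r$ in order of
nonincreasing distance to $C$. Whenever $z\notin S\oplus(r+\eta)$, add to $S$ a
point of $C$ nearest to $z$. This ensures the inclusion.

Let $x_j$ be the $j$th point added, let $z_j$ be the point that caused its
addition, and put $\rho_j=\|z_j-x_j\|\le r$ and $a_j=(\rho_j+r+\eta)/2$. The
ellipsoids
\[
E_j=\{v\in\mathbb R^n:\|v-x_j\|+\|v-z_j\|\le a_j\}
\]
are pairwise disjoint. Indeed, if $i<j$ and $E_i$ meets $E_j$, then the
selection rule, the triangle inequality and $\rho_j\le\rho_i$ give the
contradiction
\[
r+\eta+\rho_i<\|z_j-x_i\|+\|z_i-x_j\|\le a_i+a_j\le r+\eta+\rho_i .
\]
Each $E_j$ has one semi-axis $a_j/2\ge r/4$ and $n-1$ semi-axes
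$\frac12(a_j^2-\rho_j^2)^{1/2}\ge\frac14(r\eta)^{1/2}$. All of them lie in a
ball of radius $D+r$. Comparing volumes bounds $|S|$.
\end{proof}

Next, we iterate either lemma and count bits.

\begin{lemma}\label{comp}
Fix a case of Assumption \ref{ass}, an integer $R\ge1$ and $\xi>0$, and put
$\eta=\xi/R$. There are sets $\mathcal T_0,\dots,\mathcal T_R$ of tolerances,
all with the same number of entries and with total at most $6\xi$, such that
$|\mathcal T_0|=1$ and the following holds. For every $D$, every finite space
$\X$ satisfying that case with constant $D$, and every $i<R$, there is a map
$\kappa:2^{\X}\times\mathcal T_i\to2^{\X}\times\mathcal T_{i+1}$ whose values
$(S,\br')=\kappa(C,\br)$ satisfy
\begin{equation}\label{kap}
C\oplus\br\subseteq S\oplus\br',\qquad S\subseteq C\oplus\eta,\qquad
\br'\ge\br+(\eta,0,\dots,0).
\end{equation}
The logarithm of the number of values of $\kappa$ is
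$O\big((1+D/\xi)^nR^q\log 2R\big)$.
\end{lemma}

\begin{proof}
We prune $C$ by Lemma \ref{tree} or \ref{euc}. We then move each remaining
point by at most $\eta$ into a fixed $\eta$-net $Z$ of $\X$, and add $\eta$ to
the first entry of the tolerance. This gives \eqref{kap}. We now specify the
parameters, writing $G_0=(1+2D/\xi)^n$.

In case (E), let $\mathcal T_i=\{(\xi+2i\eta)\}$. These entries lie in
$[\xi,3\xi]$, so Lemma \ref{euc} retains $O(G_0R^q)$ points.

In case (M), put $p=\lceil\log R\rceil$ and $s_k=\xi2^{-p}(3/2)^{p-k}$ for
$0\le k\le p+1$. Then $s_k\le\xi$ and $s_{p+1}\le\eta$. The tolerance in
$\mathcal T_0$ has entry $s_k$ at every node of depth $k$. Its total is
$\xi\sum_{k=0}^p(3/4)^{p-k}\le4\xi$. The members of $\mathcal T_i$ are obtained
from it by adding $i\eta$ at the root and distributing $i$ increments $s_{p+1}$
among the leaves. Their totals are at most $6\xi$. Moreover,
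$\log|\mathcal T_i|\le i+2^p\le3R\le3R^q$. Since
$\Pk(\X,s_k)\le G_0(\xi/s_k)^n$, Lemma \ref{tree} retains at most
\[
4G_0\,2^{p(n-1)}\sum_{k=0}^{p+1}\big(2(2/3)^n\big)^{p-k}=O(G_0R^q)
\]
points. Here we used $2(2/3)^n\le8/9$ for $n\ge2$.

In both cases $|S|\le K$ for some $K=O(G_0R^q)$, and $|Z|\le G_0R^n$. The number
of possible sets $S$ is at most
$\sum_{j\le K}\binom{|Z|}{j}\le R^{nK}(1+R^{-n})^{|Z|}\le R^{nK}e^{G_0}$.
Multiplying by $|\mathcal T_{i+1}|$ completes the count.
\end{proof}

\subsection{Bounds on the Loss}

\begin{theorem}\label{main}
Let Assumption \ref{ass} hold, and put $\Gamma_t=L\prod_{s=t}^{T-1}\lambda_s$
with $\lambda_s$ as in \eqref{lam}. For every $\epsilon>0$ there is an
approximate information state with
\begin{equation}\label{bits}
\log|\hat{\mathcal P}_t|=O\big((1+\Gamma_tD/\epsilon)^n\,T^q\log 2T\big)
\end{equation}
such that, for all $t$, $m\in\mathcal M_t$ and $u\in\mathcal U_t$,
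\begin{gather*}
Q_t(m,u)\le\Theta_t(m,u)\le\hat Q_t(\hat\sigma_t(m),u)\le Q_t(m,u)+\epsilon,\\
V_t(m)\le\Lambda_t(m)\le\hat V_t(\hat\sigma_t(m))\le V_t(m)+\epsilon.
\end{gather*}
\end{theorem}

The proof lets a pruned set follow the true range, in the manner of control
with a guide \cite{KS}, and compares values by alternating simulation
\cite{RR}.

\begin{proof}
Give $\X_t$ the metric $\Gamma_td$. Then \eqref{lam} holds with constant one,
$c_T$ is $1$-Lipschitz, and $\X_t$ satisfies Assumption \ref{ass} with constant
$\Gamma_tD$. Apply Lemma \ref{comp} with $R=T+1$ and $\xi=\epsilon/12$, and let
$\kappa_t$ be its map for $\X_t$ and $i=t$.

For nonempty sets, write $C\sim_{\br}P$ if every point of $C$ starts, and every
point of $P$ ends, an $\br$-chain from $C$ to $P$. This implies
$\Hd(C,P)\le|\br|\le\epsilon/2$. We need two properties of this relation.

\emph{1) It survives compression.} If $C\sim_{\br}P$ and
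$\kappa_t(C,\br)=(S,\br')$, then $S\sim_{\br'}P$. Indeed, \eqref{kap} gives
$P\subseteq C\oplus\br\subseteq S\oplus\br'$. Each $x\in S$ is within $\eta$ of
a point of $C$, which starts an $\br$-chain ending in $P$. Replacing the first
point of that chain by $x$ gives an $\br'$-chain.

\emph{2) It survives the dynamics.} If $C\sim_{\br}P$, then each
$C'\in\mathcal S_t(C,u)$ satisfies $C'\sim_{\br}P'$ for some
$P'\in\mathcal S_t(P,u)$, and each $P'\in\mathcal S_t(P,u)$ does so for some
$C'\in\mathcal S_t(C,u)$. To see this, let $K_j$ be the set of $j$th points of
all $\br$-chains from $C$ to $P$. Then $K_0=C$, $K_\ell=P$ and
$\Hd(K_{j-1},K_j)\le r_j$. Starting from the given successor at either end, use
\eqref{lam} repeatedly to choose $K_j'\in\mathcal S_t(K_j,u)$ with
$\Hd(K'_{j-1},K'_j)\le r_j$. Following nearest points through these sets in
both directions shows that $K'_0\sim_{\br}K'_\ell$.

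We now define $\hat\Pi_t=(C_t,\br_t)$ so that $C_t\sim_{\br_t}P_t(M_t)$. Let
$\hat\Pi_0=\kappa_0(P_0(M_0),\br)$, where $\br\in\mathcal T_0$. Given
$\hat\Pi_t$, choose by a fixed rule a set $C'\in\mathcal S_t(C_t,U_t)$ with
$C'\sim_{\br_t}P_{t+1}(M_{t+1})$, and let
$\hat\Pi_{t+1}=\kappa_{t+1}(C',\br_t)$. The two properties show that this is
possible and preserves the relation. Lemma \ref{comp} gives \eqref{bits}.

We claim that, for every $m\in\mathcal M_t$ and every
$\hat\pi=(C,\br)\in\hat{\mathcal P}_t$ with $C\sim_{\br}P_t(m)$,
\begin{equation}\label{claim}
\hat Q_t(\hat\pi,u)\le Q_t(m,u)+\epsilon\qquad\text{for all }u.
\end{equation}
At time $T$, each point of $[[X_T|\hat\pi]]$ lies in a range related to $C$. It
is therefore within $\epsilon/2$ of $C$ and within $\epsilon$ of $P_T(m)$,
which proves \eqref{claim}.

Suppose the claim holds at time $t+1$. By construction, every
$\hat\pi'\in[[\hat\Pi_{t+1}|\hat\pi,u]]$ equals $\kappa_{t+1}(C',\br)$ for some
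$C'\in\mathcal S_t(C,u)$. By properties 2) and 1), $\hat\pi'$ is related to
$P_{t+1}(m')$ for some $m'\in[[M_{t+1}|m,u]]$. Hence
$\hat V_{t+1}(\hat\pi')\le V_{t+1}(m')+\epsilon\le Q_t(m,u)+\epsilon$.
Maximizing over $\hat\pi'$ proves the claim at time $t$.

The theorem follows by taking $\hat\pi=\hat\sigma_t(m)$, minimizing over $u$
and using Lemma \ref{sound}.
\end{proof}

\begin{remark}
To compare with \cite{DVM}, insert $\Gamma_t$ for $L_{\hat V_t}$ in
\eqref{old}. With quantization radii $\gamma_t$, the bound has order
$\sum_t\Gamma_t\gamma_t$. Sharing a loss $\epsilon$ equally among the stages
takes order $(1+\Gamma_tDT/\epsilon)^n$ bits. For $\epsilon\le\Gamma_tD$,
Theorem \ref{main} replaces $T^n$ by $T^q\log2T$. When $\lambda_t=L=D=1$, it
gives loss $O\big(T^{q/n}(\log(2T)/B)^{1/n}\big)$ with $B$ bits. We claim no
gain when $\Gamma_t$ varies geometrically, since a few stages then dominate the
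sum.
\end{remark}

\subsection{A Recursive Construction for Arbitrary Sensors}

Like the quantized range of \cite{DVM}, the variable in Theorem \ref{main} is
evaluated from the exact range. In addition, $\lambda_t$ can be large when an
observation separates nearby states. We remove both drawbacks by comparing with
a slightly noisier system, as is done for robust abstractions \cite{Liu}.

For $\theta\ge0$, let $\Sigma^\theta$ be the system in which $Y_t$ may be any
element of $H_t^\theta(X_t,N_t)$, where
\[
H_t^\theta(x,\nu)=\{h_t(\tilde x,\nu):\tilde x\in\X_t,\
d(\tilde x,x)\le\theta\}.
\]
Thus $\Sigma^0$ is the original system. A superscript $\theta$ marks the
objects of $\Sigma^\theta$. In particular, $F_t^\theta$ is \eqref{filter} with
the condition $y\in H_{t+1}^\theta(x',\nu)$. The optimal cost $J^*(\theta)$ is
nondecreasing in $\theta$, and
\begin{equation}\label{blur}
d(x,x')\le s\quad\Longrightarrow\quad
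H_t^\theta(x,\nu)\subseteq H_t^{\theta+s}(x',\nu).
\end{equation}
Let $b\ge1$ be an integer with $|\mathcal Y_0|\le2^b$ and
$|\mathcal U_t||\mathcal Y_{t+1}|\le2^b$ for $t<T$. Define
\begin{gather*}
\Gamma=\prod_{t<T}\max\{1,L_{f_t}\},\qquad G=(1+\Gamma D/\epsilon)^n,\\
\Phi=\min\Big\{bT,\ \big(G(bT)^q\big)^{1/(q+1)},\ GT^q\Big\}.
\end{gather*}
Let $\bar R$ be the point of $[1,T]$ nearest to $(bT/G)^{1/(q+1)}$. Checking
the three possible positions of that number gives
\begin{equation}\label{phi}
\Phi=\min\{G\bar R^q,\ bT/\bar R\}.
\end{equation}

\begin{theorem}\label{rec}
Let Assumption \ref{ass} hold. For all $\theta\ge0$ and $\epsilon>0$, the
system $\Sigma^\theta$ has a recursive approximate information state with
$O(\Phi\log2T)$ bits for which the DP \eqref{adp} satisfies
\begin{equation}\label{recb}
J^*(\theta)\le\mathcal J^\theta(\hat{\boldsymbol g})
\le\max_{\hat\pi\in\hat{\mathcal P}_0}\hat V_0(\hat\pi)
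\le J^*(\theta+\epsilon)+L\epsilon .
\end{equation}
If the system is given by tables and all data are rational, then a number in
$[J^*(\theta),J^*(\theta+\epsilon)+L\epsilon]$, and a strategy costing at most
that number, can be computed in time $2^{O(\Phi\log2T)}$ times a polynomial in
the input size.
\end{theorem}

\begin{proof}
If $bT\le G$, then $\Phi=bT$ and the memory itself suffices. Otherwise
$\Phi=G\bar R^q$. Put $k=\lceil T/\bar R\rceil$ and
$R=\lfloor T/k\rfloor+1\le2\bar R$. Multiply the metric on $\X_t$ by
$\prod_{s=t}^{T-1}\max\{1,L_{f_s}\}\in[1,\Gamma]$, leaving the sets
$H_t^\theta$ unchanged. Then each $f_t$ is nonexpansive, \eqref{blur} remains
true, and Assumption \ref{ass} holds with constant $\Gamma D$. We use Lemma
\ref{comp} with $\xi=\epsilon/7$.

\emph{1) Construction.} For every sequence $m=(y_{0:t},u_{0:t-1})$, feasible or
not, define a pair $(C_t,\br_t)$ as follows. Start from
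$P_0^{\theta+6\xi}(y_0)$ and the tolerance in $\mathcal T_0$. At each step,
update the set by $F_t^{\theta+6\xi}$ and keep the tolerance. At times
$0,k,2k,\dots$, also apply the next compression map $\kappa$.

Let $\hat\sigma_t(m)$ consist of the most recent output of $\kappa$ and the at
most $k-1$ action-observation pairs received since. It is recursive and
determines $(C_t,\br_t)$. The stored pairs take at most $(k-1)b\le\Phi$ bits,
because $k=1$ if $\bar R=T$, and $\Phi=bT/\bar R$ otherwise. The output of
$\kappa$ takes $O(\Phi\log2T)$ bits.

\emph{2) Invariants.} We claim that, after $i$ compressions,
\begin{equation}\label{inv}
P_t^\theta(m)\subseteq C_t\oplus\br_t,\qquad
C_t\subseteq P_t^{\theta+\epsilon}(m)\oplus i\eta ,
\end{equation}
where infeasible sequences have empty ranges. This holds before the first
compression, and compression preserves it by \eqref{kap}. Consider an update
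with action $u$ and observation $y$.

Let $x'=f_t(x,u,w)\in P^\theta_{t+1}$, with $x\in P_t^\theta$,
$(w,\nu)\in\mathcal D_t$ and $y\in H^\theta_{t+1}(x',\nu)$. Apply
$f_t(\cdot,u,w)$ to an $\br_t$-chain from some $z\in C_t$ to $x$. The result is
an $\br_t$-chain from $z'=f_t(z,u,w)$ to $x'$. Since $d(z',x')\le6\xi$,
\eqref{blur} shows that $z'$ belongs to the updated set. This proves the first
inclusion.

Conversely, let $z'=f_t(z,u,w)$ belong to the updated set, with $z\in C_t$,
$(w,\nu)\in\mathcal D_t$ and $y\in H^{\theta+6\xi}_{t+1}(z',\nu)$. Choose
$x\in P_t^{\theta+\epsilon}$ within $i\eta\le\xi$ of $z$. Then $f_t(x,u,w)$ is
within $i\eta$ of $z'$, and it belongs to $P^{\theta+\epsilon}_{t+1}$ by
\eqref{blur}. This proves the second inclusion.

\emph{3) Values.} Call $m$ \emph{live} if $C_t\ne\emptyset$. By \eqref{inv},
every feasible memory of $\Sigma^\theta$ is live, and every live sequence is
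feasible for $\Sigma^{\theta+\epsilon}$. A live sequence has a live extension
for each action. On live sequences define
\[
\tilde V_T(m)=\min_u\max_{x\in C_T}c_T(x,u)+6L\xi,\qquad
\tilde V_t(m)=\min_u\max_{y:\,(m,u,y)\text{ live}}\tilde V_{t+1}(m,u,y).
\]
These functions depend on $m$ only through $\hat\sigma_t(m)$.

By the first inclusion in \eqref{inv}, $[[X_T|\hat\pi]]$ lies within $6\xi$ of
the set $C_T$ determined by $\hat\pi$. By recursiveness, every successor in
\eqref{adp} comes from a live extension. Backward induction therefore gives
$\hat V_t(\hat\sigma_t(m))\le\tilde V_t(m)$ on feasible memories of
$\Sigma^\theta$. The second inclusion gives
$\tilde V_T\le V_T^{\theta+\epsilon}+7L\xi$. Live extensions are feasible for
$\Sigma^{\theta+\epsilon}$, so another induction gives
$\tilde V_t\le V_t^{\theta+\epsilon}+L\epsilon$. With Lemma \ref{sound}, this
proves \eqref{recb}.

\emph{4) Computation.} Each value of $\kappa$ can be found in polynomial time,
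since Lemma \ref{euc} is greedy and Lemma \ref{tree} compares fewer than $2R$
branches. We enumerate the live values of $\hat\sigma_t$ forward and compute
$\tilde V_t$ backward. Under the minimizing actions, $\tilde V_t$ does not
increase along any run of $\Sigma^\theta$, and $\tilde V_T$ bounds the terminal
cost. The maximum of $\tilde V_0$ over feasible $y_0$ is the required number.
\end{proof}

The optimal cost can jump as the sensor is blurred. Monotonicity limits the
effect of such jumps, uniformly in the horizon and the number of states.

\begin{corollary}
Let $\omega=\max c_T-\min c_T$ and $\beta>0$. For every $\theta\ge0$ outside a
set of Lebesgue measure at most $\beta$, and every $\epsilon>0$, the strategy
of Theorem \ref{rec} has loss at most $(L+5\omega/\beta)\epsilon$ in
$\Sigma^\theta$.
\end{corollary}

\begin{proof}
We may assume $\omega>0$. Consider all intervals $[\theta,\theta+s]$ on which
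$J^*$ increases by more than $5\omega s/\beta$. Any disjoint family of them has
total length at most $\beta/5$. By the Vitali covering lemma, the fivefold
enlargements of one such family cover them all. Outside this cover we have
$J^*(\theta+\epsilon)-J^*(\theta)\le5\omega\epsilon/\beta$, and \eqref{recb}
applies.
\end{proof}

The exceptional set may contain a prescribed level, such as $\theta=0$.

\subsection{Optimality}

Let $n$ be an integer. Equip $\mathbb R^n$ with the $\ell_1$ norm in case (M)
and the Euclidean norm in case (E). Call a system \emph{regular} if its states
lie in the unit ball, we can take $L=L_{f_t}=\lambda_t=1$, and $J^*$ is
constant on $[0,1/4]$. For such a system and $\epsilon\le1/4$, Theorem
\ref{rec} gives loss at most $\epsilon$ with $G=(1+1/\epsilon)^n$.

\begin{theorem}\label{low}
In either case there is $\epsilon_n\in(0,1/4]$ such that the following hold for
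$0<\epsilon\le\epsilon_n$.
\begin{enumerate}
\item[(a)] For all $T\ge2$ and $b\ge1$ there is a regular system with alphabet
bound $b$ with the following property. If a strategy with loss at most
$\epsilon$ chooses its actions from a recursive function of the memory, then
that function has $\Omega(\Phi)$ bits at some time.
\item[(b)] Fix $n\ge2$, $b=1$ and a rational $\epsilon$. Under the exponential
time hypothesis, no deterministic algorithm finds a number in
$[J^*(0),J^*(0)+\epsilon]$ for all regular systems in time
$2^{o(T^{q/(q+1)})}$ times a polynomial in the input size.
\end{enumerate}
For $b=1$, both statements hold within the model of \cite{DVM}, with a
noiseless binary sensor.
\end{theorem}

The proof is in Appendices A and B. Part (a) concerns only recursive functions
of the memory, while part (b) applies to every method of computing the value.

\section{Example}\label{sec:ex}

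We show that linear growth of the loss is a property of state quantization
itself. Let $T=2j+1$ with $j\ge1$, and let $N\ge18j$ be a multiple of six. For
$t\ge1$, the states are the integers modulo $N$, with metric $\gamma|x-x'|$,
where $|\cdot|$ is cyclic distance to zero. There is one initial state, and the
observations are constant. The agent chooses $X_1=U_0$ freely and has no other
decision. The next $2j$ steps alternately add $1$ and $-1$, so $X_T=U_0$. The
cost is
\[
c_T(x)=\gamma\min\big\{|x|,\ \max\{2j,\,6j-|x|\}\big\}.
\]
We can take $L=L_{f_t}=\lambda_t=1$, and the optimal cost is zero.

Quantize each state to the nearest multiple of three, which has radius
$\gamma$. In \eqref{adp}, a step $+1$ leads from $3i$ to $3i$ or $3i+3$, and a
step $-1$ leads to $3i$ or $3i-3$. Hence
$\hat V_1(3i)=\max\{c_T(x):|x-3i|\le3j+1\}$. This equals $3j\gamma$ when
$|3i|\le6j$, and it equals $2j\gamma$ when $3i=N/2$. The approximate strategy
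therefore chooses $|U_0|\ge6j$, and its loss is exactly $(T-1)\gamma$.

\section{Conclusion}\label{sec:con}

When the conditional range evolves nonexpansively in a space of finite
dimension, its compression errors need not add up linearly. Pruning against the
error already present lowers the horizon factor in the number of bits from
$T^n$ to $T^{n-1}\log2T$ in metric spaces of dimension $n\ge2$, and to
$T^{(n-1)/2}\log2T$ in Euclidean spaces. For recursive controllers of regular
systems, the upper and lower bounds differ by a factor $\log2T$. Closing this
gap, and finding the exponent for metric spaces of dimension below two, remain
open.

\section*{Appendix A - Derivation of the Lower Bound on Memory}

We first construct the state set. We call $j$ the \emph{rail} and $s$ the
\emph{level} of the point $x(j,s)$ below, and write $e_1$ for the first unit
vector.

\begin{lemma}\label{rails}
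There is $\epsilon_n\in(0,1/4]$ with the following property. Let
$0<\epsilon\le\epsilon_n$, let $R\ge1$ be an integer, and put
$\Delta=2\epsilon/R$. The ball of radius $1/4$ about $e_1/2$ contains points
$x(j,s)$, $s=0,\dots,R$, on $\Omega(\epsilon^{-n}R^q)$ rails, and on at least
three, such that
\begin{equation}\label{sep}
\begin{aligned}
d(x(j,s),x(j,s'))&=|s-s'|\Delta,\\
d(x(j,s),x(j',s'))&\ge(|s-s'|+1)\Delta\qquad(j\ne j').
\end{aligned}
\end{equation}
For fixed rational $\epsilon$, the points are rational and computable in time
polynomial in $R$.
\end{lemma}

\begin{proof}
Take as centers the points $z\in e_1/2+12n\epsilon\mathbb Z^n$ within $1/8$ of
$e_1/2$. For small $\epsilon_n$ there are $\Omega(\epsilon^{-n})$ of them, there
are at least three, and $4n\epsilon\le1/8$.

For the $\ell_1$ norm, attach to $z$ the rails $s\mapsto z+\Delta(s,a)$ with
$a\in\{0,\dots,R\}^{n-1}$. These satisfy \eqref{sep}.

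For the Euclidean norm, let $a$ range over the grid in $[0,1]^{n-1}$ that
contains the origin and has spacing $n/\lfloor\sqrt R\rfloor$. It has at least
$(\sqrt R/n)^{n-1}$ points. The unit vectors
$v(a)=(2a,1-\|a\|^2)/(1+\|a\|^2)$ satisfy, for $a\ne a'$,
\[
\|v(a)-v(a')\|=\frac{2\|a-a'\|}{\sqrt{(1+\|a\|^2)(1+\|a'\|^2)}}
\ge\frac2{\sqrt R}.
\]
Attach the rails $s\mapsto z+(R+s)\Delta v(a)$. Then \eqref{sep} follows from
\[
\|(R+s)v-(R+s')v'\|^2=(s-s')^2+(R+s)(R+s')\|v-v'\|^2
\ge(s-s')^2+4R\ge(|s-s'|+1)^2
\]
for distinct directions $v,v'$.

For either norm, each rail lies within $4n\epsilon$ of its center. Rails with
different centers are thus at least $4n\epsilon\ge(R+1)\Delta$ apart.
\end{proof}

By \eqref{sep}, the cost $c_T(x(j,s))=s\Delta$ is $1$-Lipschitz. So is every
map
\begin{equation}\label{move}
x(j,s)\mapsto x\big(j_0,\min\{R,s+\chi(j)\}\big)
\end{equation}
with a fixed target rail $j_0$ and $\chi(j)\in\{0,1\}$.

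\begin{proof}[Proof of Theorem \ref{low}(a)]
Put $R=\lceil\bar R/4\rceil$ and $k=\lfloor T/(2R)\rfloor$. Then
$R\le\min\{\bar R,T/2\}$ and $k\ge\max\{1,T/(4\bar R)\}$. Let $K\ge1$ be the
largest integer such that $K\le kb$ and Lemma \ref{rails} provides $2K+1$
rails. By \eqref{phi}, $K=\Omega(\Phi)$. Label these rails by $0$ and by the
pairs $(j,a)\in\{1,\dots,K\}\times\{0,1\}$. Split $\{1,\dots,K\}$ into groups
$I_1,\dots,I_k$, possibly empty, of size at most $b$.

The system starts at $x(0,0)$, runs $R$ rounds, and is idle for any remaining
time. A round has $k$ writing steps followed by $k$ testing steps.
\begin{itemize}
\item In writing step $i$, the agent has no choice. The disturbance selects
bits $(a_j)_{j\in I_i}$, which the next observation reveals. Unobserved, it
either leaves the state alone or moves it to one rail $(j,a_j)$, $j\in I_i$,
at the same level.
\item In testing step $i$, the agent announces bits $(u_j)_{j\in I_i}$ and
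observes nothing. The disturbance either leaves the state alone or
\emph{tests} it, and it must test in step $k$. A test moves the state to rail
$0$. It raises the level by one, up to $R$, exactly when the state was on a
rail $(j,1-u_j)$ with $j\in I_i$.
\end{itemize}
Every transition is the identity or has the form \eqref{move}. The observations
do not depend on the state, so $J^*$ is constant. For each possible $y$, the
set $F_t(P,u,y)$ is the union of the images of $P$ under a fixed nonempty
family of nonexpansive maps, so we can take $\lambda_t=1$. The system is
therefore regular. An agent that repeats the bits of the current round is never
raised, so $J^*(0)=0$.

Now suppose that the agent uses a recursive function of the memory with fewer
than $2^K$ values at every time. In each round, its value after the writing
steps determines all $K$ announced bits. Some string $a\in\{0,1\}^K$ therefore
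cannot be announced in that round. Let the disturbance reveal $a$. The agent's
response does not depend on the unobserved choices, and it has $u_j\ne a_j$ for
some $j$. The disturbance moves the state to rail $(j,a_j)$ and leaves it there
until it tests the group containing $j$. The level then rises in every round,
and the loss is $R\Delta=2\epsilon$. Hence loss at most $\epsilon$ requires at
least $K$ bits.

For $b=1$, the revealed bit can be carried by the state. Add the mirror images
of all states under $x_1\mapsto-x_1$. Each step first applies the nonexpansive
fold $x_1\mapsto|x_1|$, then the transition above, and finally reflects the
result if the step reveals the bit $1$. The cost is evaluated after folding,
and the sensor reports the sign of $x_1$. The agent's information and costs are
unchanged, and the argument for $\lambda_t=1$ still applies. The two halves of
the state set are at least $1/2$ apart, so $\Sigma^\theta=\Sigma^0$ for
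$\theta\le1/4$. This is a regular system in the model of \cite{DVM}.
\end{proof}

\section*{Appendix B - Derivation of the Lower Bound on Running Time}

The exponential time hypothesis asserts that, for some $c>0$, no deterministic
algorithm decides 3-SAT on $K$ variables in time $O(2^{cK})$. By the
sparsification lemma \cite{IPZ}, it implies that formulas with at most $K$
variables and at most $K$ clauses cannot be decided in time $2^{o(K)}$.

\begin{proof}[Proof of Theorem \ref{low}(b)]
Take such a formula. Since $q>0$, Lemma \ref{rails} provides $2K+1$ rails for
some $R=O(K^{1/q})$. Identify rail $(j,a)$ with the literal stating that
variable $j$ equals $a$. We use $R$ rounds as in Appendix A, with one writing
step per variable, so each round reveals an assignment.

The testing phase now has one step per clause. In that step the \emph{agent}
either leaves the state alone or tests the clause, and the last clause is
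always tested. A test moves the state to rail $0$. It raises the level by one,
up to $R$, exactly when the state was on a literal of that clause. The system
is regular for the same reasons as before, and the mirror construction places
it in the model of \cite{DVM}.

Suppose the formula is unsatisfiable. In each round the agent makes its first
test on a clause that the revealed assignment falsifies. The state is then on
rail $0$ or on a true literal, so it is not raised. It stays on rail $0$ for
the rest of the round. Thus $J^*(0)=0$.

Suppose the formula is satisfiable, and let the disturbance reveal a satisfying
assignment in every round. This fixes all actions of a given strategy. The
first clause tested in each round contains a true literal, and the disturbance
can place the state on that rail unobserved. Thus $J^*(0)=2\epsilon$.

A number in $[J^*(0),J^*(0)+\epsilon]$ distinguishes the two cases. The system
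can be built in time polynomial in $K$. After padding with idle steps, its
horizon is $T=2KR=O(K^{(q+1)/q})$. An algorithm with the stated running time
would therefore decide the formula in time $2^{o(K)}$.
\end{proof}

\end{document}
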